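# Marginals of Discrete Log-Concave Distributions in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marginal of an extendible log-concave (eLC) mass function on the integer lattice need not be log-concave. We ask how many hidden integer coordinates are needed to write every mass function on $N\ge2$ consecutive integers as an eLC marginal. The answer is exactly $\lceil\log_2N\rceil-1$. For mass functions whose values differ by a factor of at most $e^\rho$, it is
$$1+\frac{\log N}{\log(2+\rho^{-1}\log N)}$$
up to absolute constant factors, for all $N\ge3$ and $\rho>0$. We also study estimation of a marginal with a fixed number $k\ge1$ of hidden coordinates. For small $\varepsilon$ and $N\ge\varepsilon^{-(k+1)/2}$, the sample size needed for total variation error $\varepsilon$ is $\varepsilon^{-(k+5)/2}$, up to constants and a factor $\log^3(N/\varepsilon)$. It is also at least of order $\varepsilon^{-2}\log N$.

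*Key words and phrases:* Discrete convexity, latent variables, log-concave, marginal distribution, sample complexity.

## 1 Introduction

Jankowski and Tian (2018) introduced the class of eLC probability mass functions (PMFs) on $\mathbb Z^d$ and studied its maximum likelihood estimator. They showed that the class contains rounded log-concave densities and is closed under products and conditioning. In the continuous setting, log-concavity also survives marginalization (Prékopa, 1973). On the lattice it does not. For example, their appendix uses the set $\{(0,0),(2,1)\}$, from Murota and Shioura (2001), to separate two notions of discrete convexity. The uniform PMF on this set is eLC, but its first marginal is uniform on $\{0,2\}$.

It is therefore natural to ask what the eLC assumption says about a single observed coordinate. We answer by determining how many hidden coordinates it takes for the assumption to say nothing. Binary expansion shows that about $\log_2N$ always suffice for a PMF on $N$ points. Our main result is that fewer are needed when the masses are comparable, and it gives the correct order for every degree of comparability. For instance, if all masses are within a factor of two, the order is $\log N/\log\log N$.

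The closest earlier work that we know is that of Lubin, Vielma and Zadik (2022). They use a parity argument, their midpoint lemma, to bound the number of integer variables in a convex representation of a set. Theorem 2.1 below adapts that argument to masses. Our main result concerns PMFs supported on a full interval, where the support gives no obstruction, and it rests on an entropy inequality instead. Fradelizi, Gavalakis and Rapaport (2024) compare lattice sums of log-concave functions with integrals when the function is almost isotropic and has large variance. We make no such assumption.

For estimation in total variation, log-concave PMFs on $\mathbb Z$ need order $\varepsilon^{-5/2}$ observations, whatever their range (Diakonikolas, Kane and Stewart, 2016). Log-concave densities on $\mathbb R^d$ need $\varepsilon^{-(d+4)/2}$, up to logarithms (Kur, Dagan and Rakhlin, 2019). We show that a *univariate* marginal of an eLC PMF on $\mathbb Z^d$ has the $d$-dimensional exponent once its range is large enough.

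Section 2 treats representation and Section 3 treats estimation. Background results and all proofs are in the appendices.

## 2 Marginals of eLC mass functions

### 2.1 Definitions

A PMF $f$ on $\mathbb Z^d$ is *eLC* if $f=e^\varphi$ on $\mathbb Z^d$ for some upper semi-continuous concave $\varphi:\mathbb R^d\to[-\infty,\infty)$. Write $[N]=\{0,\dots,N-1\}$. Logarithms are natural, KL denotes Kullback–Leibler divergence, and TV denotes total variation distance.

**Definition 2.1.** The *hidden dimension* $\kappa(p)$ of a PMF $p$ on $[N]$ is the least $k\ge0$ such that
$$p(z)=\sum_{y\in\mathbb Z^k}f(z,y),\qquad z\in\mathbb Z,$$
for some eLC PMF $f$ on $\mathbb Z^{1+k}$.

Adding constant coordinates gives a representation for every larger $k$. Let
$$\operatorname{osc}(p)=\log\frac{\max_{[N]}p}{\min_{[N]}p}\in[0,\infty],\qquad \kappa(N,\rho)=\max\{\kappa(p):\operatorname{osc}(p)\le\rho\}.$$

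### 2.2 The number of hidden coordinates

**Theorem 2.1.** *For $N\ge2$, $\kappa(N,\infty)=\lceil\log_2N\rceil-1$. The maximum is attained by a PMF that is positive on $[N]$.*

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that, for all $N\ge3$ and $\rho>0$,*
$$c\left\{1+\frac{\log N}{\log(2+\rho^{-1}\log N)}\right\}\le\kappa(N,\rho)\le C\left\{1+\frac{\log N}{\log(2+\rho^{-1}\log N)}\right\}.$$
*If $N\to\infty$, with $\rho$ bounded away from zero and $\rho=o(\log N)$, then*
$$(1-o(1))\frac{\log N}{\log(\rho^{-1}\log N)}\le\kappa(N,\rho)\le(2+o(1))\frac{\log N}{\log(\rho^{-1}\log N)}.$$

### 2.3 A construction and an obstruction

For the upper bound, we place a shifted discrete Gaussian above each observed value. The curvature of its logarithm absorbs the irregularity of $p$.

**Proposition 2.1.** *Let $k\ge1$ and $0<\rho\le k$. If*
$$N\le\left\{\frac{k}{4\rho\log(8k/\rho)}\right\}^{k/2},$$
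*then $\kappa(N,\rho)\le k$.*

The lower bound uses the following property of all eLC PMFs.

**Lemma 2.1.** *Let $X$ have an eLC PMF $f$ on $\mathbb Z^d$, and let $H_m$ be the Shannon entropy of the residue of $X$ in $(\mathbb Z/m\mathbb Z)^d$. Fix $m\ge2$, and let $Y$ be a conditionally independent copy of $X$ given this residue. Then the law $f_m$ of the lattice point $X+(Y-X)/m$ satisfies*
$$\mathrm{KL}(f_m\,\|\,f)\le H_m-H_{m-1}.$$

Since $H_m\le d\log m$, the right side is small for some moderate $m$. A marginal of $f$ must then be nearly invariant under a certain averaging operation. A PMF with randomly placed high and low values is not.

**Proposition 2.2.** *Let $N\ge3$, $0<\rho<\infty$, $\tau=\min(\rho,1)$ and $d=\kappa(N,\rho)+1$. If the integer $M\ge2$ satisfies*
$$\frac{d\log M}{M-1}\le\frac{\rho\tau}{20},$$
*then $N\le C_0M^d\tau^{-9}\log^4N$, where $C_0$ is an absolute constant.*

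## 3 Estimation of a marginal

Let $\mathcal M_{k,N}$ be the class of PMFs on $[N]$ with $\kappa(p)\le k$. The hidden coordinates may have any range. In this section $k$ is fixed.

**Theorem 3.1.** *For $k\ge0$, $N\ge2$ and $0<\varepsilon<1/2$, the class $\mathcal M_{k,N}$ can be covered by*
$$\exp\{C_k\,\varepsilon^{-(k+1)/2}\log^3(N/\varepsilon)\}$$
*TV balls of radius $\varepsilon$.*

For PMFs very close to uniform, this determines the hidden dimension to within one.

**Corollary 3.1.** *For each fixed $a>0$ and all sufficiently large $N$,*
$$|\kappa(N,N^{-a})-2/a|\le1.$$

Let $n_k(N,\varepsilon)$ be the least number of independent observations from which some estimator achieves TV error at most $\varepsilon$, with probability at least $2/3$, for every $p\in\mathcal M_{k,N}$.

**Theorem 3.2.** *For each $k\ge1$ there are $c_k,C_k>0$ such that, if $0<\varepsilon\le c_k$ and $N\ge\varepsilon^{-(k+1)/2}$, then*
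$$c_k\{\varepsilon^{-(k+5)/2}+\varepsilon^{-2}\log N\}\le n_k(N,\varepsilon)\le C_k\,\varepsilon^{-(k+5)/2}\log^3(N/\varepsilon).$$

In particular, one hidden coordinate already rules out a sample size guarantee that is independent of the range.

## 4 Discussion

For fixed $\rho$, Theorem 2.2 places the leading constant between 1 and 2, and we have not determined it. Corollary 3.1 suggests that it is 2. We have also not determined the logarithmic factors in Theorem 3.2. Its upper bound uses a minimum distance estimator, and we make no claim about efficient computation or about maximum likelihood over $\mathcal M_{k,N}$.

# Appendices

## A Appendix: background results

### A.1 Geometry

Call a nonempty finite set $S\subset\mathbb Z^d$ *lattice-convex* if $S=\operatorname{conv}(S)\cap\mathbb Z^d$. Its vertices are those of $\operatorname{conv}(S)$.

**Theorem A.1** (Andrews, 1963). *A lattice polytope in $\mathbb R^d$ of volume $V>0$ has at most $C_dV^{(d-1)/(d+1)}$ vertices.*

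**Theorem A.2** (Bárány and Vershik, 1992). *After a suitable change of lattice basis, a lattice polytope in $\mathbb R^d$ of volume $V>0$ lies in an axis-parallel box of volume at most $C_dV$.*

**Theorem A.3** (Haussler and Welzl, 1987). *Let $0<t<1/2$. With probability at least $3/4$, a sample of $\lceil C_dt^{-1}\log(1/t)\rceil$ independent uniform points from a finite set $S\subset\mathbb R^d$ meets every open half-space that contains at least $t|S|$ points of $S$.*

We verify the eLC property by the following *tangent criterion*. Suppose that the support of $f$ is $K\cap\mathbb Z^d$, with $K$ closed and convex. Suppose also that, for each support point, some affine function dominates $\log f$ on the support and equals it at that point. Then $f$ is eLC: take $\varphi$ to be the infimum of these functions on $K$, and $-\infty$ elsewhere.

### A.2 Statistics

**Theorem A.4** (minimum distance estimation; see Devroye and Lugosi, 2001). *Given PMFs $p_1,\dots,p_J$, there is an estimator based on $O(\varepsilon^{-2}\log(2J))$ observations from any $p$ whose TV error is at most $3\min_j\mathrm{TV}(p,p_j)+\varepsilon$ with probability at least $2/3$.*

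**Theorem A.5** (Fano's inequality). *Suppose that $p_1,\dots,p_J$ have pairwise TV distances greater than $2\varepsilon$, and that $\mathrm{KL}(p_j\|g)\le b$ for a fixed PMF $g$. An estimator based on $n$ observations that has error at most $\varepsilon$ with probability at least $2/3$ under every $p_j$ requires $nb\ge\frac23\log J-\log2$.*

## B Appendix: Proofs

### B.1 Proofs from Section 2

*Proof of Theorem 2.1.* Every PMF on $\{0,1\}^{k+1}$ is eLC by the tangent criterion, since each support point is a vertex of the cube. The map
$$(b_0,\dots,b_k)\mapsto\Big(\sum_i2^ib_i,\ b_1,\dots,b_k\Big)$$
is a linear bijection of $\mathbb Z^{k+1}$, and so it preserves the eLC property. Hence $\kappa(p)\le k$ whenever $N\le2^{k+1}$.

Conversely, let $p(z)\propto N^{z^2}$ on $[N]$, and suppose that $f$ represents $p$ with $2^{k+1}<N$. For each $z$, choose a parity class of $y$ carrying mass at least $2^{-k}p(z)$. Some two values $z\ne z'$ have the same parity and the same chosen class.

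Let $a$ and $b$ be the restrictions of $f(z,\cdot)$ and $f(z',\cdot)$ to this class. Denote their maxima by $a_*$ and $b_*=b(y_*)$, and put $\bar z=(z+z')/2$. As $y$ runs over the class, the midpoints of $(z,y)$ and $(z',y_*)$ are distinct lattice points. Therefore
$$p(\bar z)\ge\sum_y\sqrt{a(y)b_*}\ge\sqrt{b_*/a_*}\,\sum_ya(y).$$
Multiplying by the symmetric inequality gives $p(\bar z)^2\ge4^{-k}p(z)p(z')$. However,
$$p(z)p(z')/p(\bar z)^2=N^{(z-z')^2/2}\ge N^2>4^k,$$
a contradiction. ∎

The next proof borrows the random embedding of $[N]$ in a torus that Green and Wolf (2010) use in their version of Behrend's construction.

*Proof of Proposition 2.1.* For $s>0$ and $q=e^{-\pi s^2}$, Poisson summation gives
$$\Theta(t):=\sum_{j\in\mathbb Z}e^{-\pi(t+j)^2/s^2}=s\Big\{1+2\sum_{j\ge1}q^{j^2}\cos(2\pi jt)\Big\}.\tag{1}$$
Choose $s$ so that $q=\rho/(8k)\le1/8$. Then $|\Theta/s-1|\le16q/7$, and hence $\log(\max\Theta/\min\Theta)\le8q=\rho/k$.

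Put $r^2=2\rho s^2/\pi$. A ball of radius $r$ in $\mathbb R^k$ has volume at most
$$(2\pi er^2/k)^{k/2}\le\{4\rho\log(8k/\rho)/k\}^{k/2}\le1/N.$$
If $\alpha$ is uniform on $[0,1]^k$, then $j\alpha$ is uniform modulo $\mathbb Z^k$ for every integer $j\ne0$. By a union bound, we can fix $\alpha$ such that
$$\operatorname{dist}(j\alpha,\mathbb Z^k)\ge r,\qquad0<|j|<N.\tag{2}$$

Given $p$ with $\operatorname{osc}(p)\le\rho$, define on $[N]\times\mathbb Z^k$
$$f(z,y)=c_z\exp\{-\pi\|y+z\alpha\|^2/s^2\},\qquad c_z=p(z)\Big/\prod_{i=1}^k\Theta(z\alpha_i).$$
The first marginal of $f$ is exactly $p$, and $|\log c_z-\log c_{z'}|\le2\rho$.

Fix a support point $(z_0,y_0)$, and write $t=y+z\alpha$ and $t_0=y_0+z_0\alpha$. The function
$$\log c_{z_0}-\pi(2t_0^Tt-\|t_0\|^2)/s^2$$
is affine in $(z,y)$ and exceeds $\log f(z,y)$ by
$$\log c_{z_0}-\log c_z+\pi\|t-t_0\|^2/s^2.$$
This vanishes at $(z_0,y_0)$ and is nonnegative when $z=z_0$. When $z\ne z_0$, it is at least $-2\rho+\pi r^2/s^2=0$ by (2). The tangent criterion shows that $f$ is eLC. ∎

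**Lemma B.1.** *Let $f$ be an eLC PMF on $\mathbb Z^d$. Let $P$ be a parity class of positive mass, and put $f_P=\max_Pf$. For $b\ge0$, the set $\{x\in P:f(x)\le e^{-b}f_P\}$ has mass at most $e^{-b/2}$. In particular, $E|\log f(X)|<\infty$ when $X\sim f$.*

*Proof.* Let $x_P$ attain the maximum. The map $x\mapsto(x+x_P)/2$ is an injection of $P$ into $\mathbb Z^d$. On the stated set,
$$f((x+x_P)/2)\ge\sqrt{f(x)f_P}\ge e^{b/2}f(x).$$
Summing gives the first claim. The second follows because there are finitely many parity classes. ∎

*Proof of Lemma 2.1.* Let $w_m(y)=P(X\equiv y\bmod m)$. The pair $(X,Y)$ has PMF
$$Q_m(x,y)=\frac{f(x)f(y)}{w_m(y)}\,\mathbb I\{x\equiv y\bmod m\},$$
and both of its marginals equal $f$.

Put $W=X+(Y-X)/m$. The map $(X,Y)\mapsto(W,Y)$ is injective, and $W\equiv Y$ modulo $m-1$. Thus the log-likelihood ratio of the law of $(W,Y)$ with respect to $Q_{m-1}$, evaluated at $(W,Y)$, is
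$$\log f(X)-\log f(W)+\log w_{m-1}(Y)-\log w_m(Y).$$
By concavity,
$$\log f(X)-\log f(W)\le\{\log f(X)-\log f(Y)\}/m.$$
The right side is integrable by Lemma B.1 and has mean zero. Since $-E\log w_m(Y)=H_m$, the divergence of the law of $(W,Y)$ from $Q_{m-1}$ is at most $H_m-H_{m-1}$. Passing to first marginals cannot increase it. ∎

The next proof uses the equidistribution of a random set on large sumsets, a familiar property of random Cayley graphs (see Mrazović, 2016). We prove the version that we need.

*Proof of Proposition 2.2.* We may assume that $M\le N$. Put $\eta=\tau/40$ and $r=\lceil2\eta^{-2}\log N\rceil$. It suffices to derive a contradiction from
$$r^4M^d/N\le\eta.\tag{3}$$

We first choose the PMF. Let $2\le m\le N$, and consider a tuple $(a_1,\dots,a_r,b_1,\dots,b_r)\in[N]^{2r}$ whose entries are congruent modulo $m$. Call it *generic* if the $r^2$ integers
$$z_{ij}=a_i+(b_j-a_i)/m$$
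are distinct.

Let $S$ be a uniformly random subset of $[N]$. By Hoeffding's inequality, the probability that some $m$ and some generic tuple have more than $(1/2+\eta)r^2$ of the $z_{ij}$ in $S$ is at most
$$N^{2r+1}e^{-2\eta^2r^2}\le N^{1-2r}<1/2.$$
Fix $S$ for which this does not happen and $|S|\ge N/2$. Let $p(z)\propto\exp\{\rho\,\mathbb I_S(z)\}$ on $[N]$. Then
$$\operatorname{osc}(p)\le\rho,\qquad\max p\le2/N,\qquad p(S^c)\le1/(1+e^\rho).\tag{4}$$

By the definition of $d$, $p$ is the first marginal of an eLC PMF $f$ on $\mathbb Z^d$. Since $H_1=0$ and $H_M\le d\log M$, some $m\in\{2,\dots,M\}$ has $H_m-H_{m-1}\le\rho\tau/20$. Let $\mu$ be the first marginal of $f_m$. Lemma 2.1 gives
$$\mathrm{KL}(\mu\|p)\le\rho\tau/20.\tag{5}$$

We next bound $\mu(S)$. Let $R$ be the residue modulo $m$ of $X\sim f$, and let $p_R$ be the conditional law of the first coordinate of $X$ given $R$. Given $R$, draw all $a_i$ and $b_j$ independently from $p_R$. Every $z_{ij}$ then has unconditional law $\mu$.

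A coincidence between two of the $z_{ij}$ is a nontrivial linear equation in these draws. Its conditional probability is therefore at most $\max_zp_R(z)$. Moreover,
$$E\max_zp_R(z)=\sum_{v\in(\mathbb Z/m\mathbb Z)^d}\max_zP(R=v,X_1=z)\le2M^d/N.$$
There are fewer than $r^4/2$ pairs to consider. By (3), the tuple fails to be generic with probability at most $\eta$. Taking the expected proportion of the $z_{ij}$ that lie in $S$ gives $\mu(S)\le1/2+2\eta$.

Finally, apply the inequality $\mathrm{KL}(\mu\|p)\ge E_\mu g-\log E_pe^g$ with $g=\rho\,\mathbb I_{S^c}$. By (4),
$$\mathrm{KL}(\mu\|p)\ge\rho(1/2-2\eta)-\log\frac{2e^\rho}{1+e^\rho}=\log\cosh(\rho/2)-\frac{\rho\tau}{20}.$$
We have $\log\cosh(\rho/2)\ge\rho\tau/9$. For $\rho\le1$ this follows from $\log\cosh x\ge x^2/2-x^4/12$, and for $\rho>1$ it then follows by convexity. As $1/9-1/20>1/20$, this contradicts (5). ∎

*Proof of Theorem 2.2.* Write $L=\log N>1$ and $u=L/\rho$.

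For the upper bounds, fix $\gamma>0$ and, for $u$ large, put $k=\lceil(2+\gamma)L/\log u\rceil$. Then $k/\rho\ge u/\log u\ge1$. The function $x/\log(8x)$ is increasing for $x\ge1$. Hence, when $u$ exceeds a threshold $u_0(\gamma)$,
$$\frac{k}{4\rho\log(8k/\rho)}\ge u^{2/(2+\gamma)}.$$
The $k/2$ power of the right side is at least $N$. Proposition 2.1 gives
$$\kappa(N,\rho)\le\left\lceil\frac{(2+\gamma)L}{\log u}\right\rceil,\qquad u\ge u_0(\gamma).\tag{6}$$
For $u<u_0(1)$, Theorem 2.1 gives $\kappa(N,\rho)\le CL/\log(2+u)$. This proves both upper bounds.

For the lower bounds, monotonicity in $\rho$ allows us to assume that $\rho\le L$, at the cost of a constant factor. Put $T=u/\tau\ge1$. By Theorem 2.1, $d=\kappa(N,\rho)+1\le3L$. Thus Proposition 2.2 applies with $M=\lceil C_1T\log(2T)\rceil$, for a large absolute constant $C_1$. It yields
$$L-4\log L\le d\log M+9\log(1/\tau)+\log C_0.\tag{7}$$
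Since $1/\tau\le u$ and $T\le u^2$, it follows that $L\le Cd\log(2+u)$. Also $\kappa(N,\rho)\ge1$, because arbitrarily small perturbations of the uniform PMF fail to be log-concave when $N\ge3$. These two facts give the first lower bound.

Under the asymptotic assumptions, $\tau$ is bounded away from zero, $\log M=(1+o(1))\log u$, and $L/\log u\to\infty$. The second lower bound now follows from (7). ∎

### B.2 Proofs from Section 3

In this section $c$ and $C$ depend only on the dimension and may change from line to line. In the covering bounds we may assume that $\varepsilon$ is small. It also suffices to obtain radius $C\varepsilon$, since $\varepsilon$ can then be rescaled.

Call a lattice-convex set $S\subset\mathbb Z^j$ *boxed* if, for some integers $w_i\ge1$, it lies in $\prod_i\{0,\dots,w_i\}$ and contains a translate of $\prod_i\{0,\dots,\lceil c_0w_i\rceil\}$. Here $c_0\in(0,1)$ is the constant of the next lemma. A point counts as boxed, with $j=0$.

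**Lemma B.2.** *For a suitable $c_0=c_0(d)$, every lattice-convex $S\subset\mathbb Z^d$ can be partitioned into at most $C$ sets, each the image of a boxed set under an injective integer affine map. Consequently, $S$ has at most $C|S|^{(d-1)/(d+1)}$ vertices.*

*Proof.* We use induction on the dimension. By passing to the lattice in the affine hull, assume that $S$ is full-dimensional. By Theorem A.2, assume further that $K=\operatorname{conv}(S)$ lies in $B=\prod_i[0,w_i]$, with integers $w_i\ge1$ and $\operatorname{vol}B\le C\operatorname{vol}K$.

After rescaling $B$ to the unit cube, $K$ has volume at least $1/C$ and surface area at most $2d$. Its inradius is at least the ratio of these. Hence, in the original coordinates, $K$ contains a translate of $c'B$ for some $c'=c'(d)>0$.

If every $w_i\ge4/c'$, then $S$ is boxed with any $c_0\le c'/2$. Otherwise, slicing along a short coordinate partitions $S$ into at most $C$ lattice-convex sets of smaller dimension, to which the induction hypothesis applies.

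The convex hull of a boxed set has volume at most $C$ times the cardinality of the set. Every vertex of $S$ is a vertex of its part, so the last claim follows from Theorem A.1. ∎

Inequality (8) below is a lattice analogue of the bound of Bárány and Larman (1988) on the part of a convex body covered by small caps.

**Lemma B.3.** *Let $S\subset\mathbb Z^d$ be lattice-convex, with $d\ge2$, and let $0<\varepsilon<1/2$. There is $T\subset S$ with $|T|\le C\varepsilon^{-(d-1)/2}\log(1/\varepsilon)$ and $|\operatorname{conv}(T)\cap\mathbb Z^d|\ge(1-\varepsilon)|S|$.*

*Proof.* Put $V=|S|$. For an integer $s\ge1$, let $W_s$ be the set of points of $S$ that lie in some closed half-space containing at most $s$ points of $S$. We claim that
$$|W_s|\le CV(s/V)^{2/(d+1)}.\tag{8}$$

Choose a prime $q\in[2s,4s]$ and a uniform $\xi\in(\mathbb Z/q\mathbb Z)^d$. Partition $S$ by the value of $\xi^Tx$ modulo $q$. Each part is lattice-convex in a coset of a sublattice. By Lemma B.2 and Jensen's inequality, the parts have at most $Cq^{2/(d+1)}V^{(d-1)/(d+1)}$ vertices in total.

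Let $x\in W_s$, with corresponding half-space $H$. No other point of $S\cap H$ is congruent to $x$ modulo $q$, since the segment joining them would contain more than $s$ points of $S\cap H$. Each other point of $S\cap H$ therefore falls in the part of $x$ with probability $1/q$. With probability at least $1/2$ none does, and then $x$ is a vertex of its part. Taking expectations proves (8).

Now let $t=c\varepsilon^{(d+1)/2}$, with $c$ small. If $tV<1$, take $T$ to be the set of vertices of $S$ and use Lemma B.2. Otherwise put $s=\lceil tV\rceil$, so that $|W_s|\le\varepsilon V$ by (8).

By Theorem A.3 and Markov's inequality, there is a sample from $S$ of size $n\le Ct^{-1}\log(1/t)$ with two properties. It meets every open half-space containing at least $tV$ points of $S$, and it has at most $2n\varepsilon$ points in $W_s$. Let $T$ be the set of vertices of its convex hull.

By separation, every point of $S\setminus\operatorname{conv}(T)$ lies in $W_s$. Each $x\in T$ also lies in $W_s$. To see this, choose a hyperplane supporting the sample at $x$ and containing no other point of $S$. The open half-space beyond it contains fewer than $tV$ points of $S$, so its closure contains at most $s$. Thus $|T|\le2n\varepsilon$, as required. ∎

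**Lemma B.4.** *Let $d\ge2$, $N\ge2$ and $0<\varepsilon<1/2$. Consider the laws of $A(X)$, where $X$ is uniform on a lattice-convex $S\subset\mathbb Z^d$ and $A$ is an integer affine function with $A(S)\subset[N]$. These laws can be covered by $\exp\{C\varepsilon^{-(d-1)/2}\log^2(N/\varepsilon)\}$ TV balls of radius $\varepsilon$.*

*Proof.* By Lemma B.2, each law is a mixture of at most $C$ laws arising from boxed sets. Discretizing the mixture weights costs a factor $\varepsilon^{-C}$. We may therefore assume that $S\subset\mathbb Z^j$ is boxed.

Write $A(x)=A_0+\sum_iA_ix_i$. The inner box gives $|A_i|\lceil c_0w_i\rceil\le N$. Hence $|A_i|\le N$ and $|A_0|\le CN$. With $\Lambda=N/(c_0\varepsilon)$, we also have $A_i=0$ whenever $w_i>\Lambda$.

Start with counting measure on $S$. For each $i$ with $w_i>\Lambda$ in turn, put $q_i=\lfloor w_i/\Lambda\rfloor$, keep only the points with $q_i\mid x_i$, and multiply their weights by $q_i$.

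At step $i$, each line in direction $i$ meets the current set in an integer interval on which $A$ is constant. The mass of the line changes by at most $q_i$ times the current weight. The number of lines times the current weight is at most $2^j\prod_{l\ne i}w_l$. So the image measure under $A$ changes in $\ell_1$ by at most
$$2^j(q_i/w_i)\prod_lw_l\le C\varepsilon|S|.$$

After dividing the thinned coordinates by $q_i$, we obtain a lattice-convex subset of $[0,2\Lambda]^j$. The function $A$ is unchanged, and the law has moved by at most $C\varepsilon$.

By Lemma B.3, applied after embedding $\mathbb Z^j$ in $\mathbb Z^d$, we may replace this set by $\operatorname{conv}(T)\cap\mathbb Z^j$ at a further cost $\varepsilon$. Here $|T|\le v:=C\varepsilon^{-(d-1)/2}\log(1/\varepsilon)$. There are at most $(2\Lambda+2)^{dv}$ choices of $T$ and $(CN)^{d+1}$ choices of $A$. ∎

*Proof of Theorem 3.1.* Let $f$ represent $p$ on $\mathbb Z^d$, where $d=k+1$, and put $\ell=\lceil1/\varepsilon\rceil$. Give each point of
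$$G=\{(x,t)\in\mathbb Z^d\times\mathbb Z:t\le\ell\log f(x)\}$$
the weight $(1-e^{-1/\ell})e^{t/\ell}$. The total weight above $x$ lies between $e^{-\varepsilon}f(x)$ and $f(x)$. Divide $G$ into the layers $G_i=G\cap\{i\ell\le t<(i+1)\ell\}$. Each nonempty layer is finite and lattice-convex in $\mathbb Z^{d+1}$.

Let $b=2\log(2^d/\varepsilon)$. By Lemma B.1, the points $(x,t)$ with $f(x)\le e^{-b}f_P$, where $P$ is the parity class of $x$, have total weight at most $\varepsilon$. The points with $t/\ell<\log f(x)-b$ have total weight at most $e^{-b}\le\varepsilon$. Every other point satisfies
$$\log f_P-2b\le t/\ell\le\log f_P.$$
Thus at most $C\log(1/\varepsilon)$ layers carry all but $2\varepsilon$ of the weight.

On $G_i$, define $A(x,t)=x_1+N(t-i\ell)\in[N\ell]$. Consider the law of $A$ under the uniform distribution on $G_i$. Reweight it by $a\mapsto\exp(\lfloor a/N\rfloor/\ell)\in[1,e]$, normalize, and reduce modulo $N$. The result is the law of $x_1$ under the normalized weights on $G_i$. This operation does not depend on $i$ or $f$, and it is Lipschitz in TV with an absolute constant.

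Apply Lemma B.4 in dimension $d+1$. It follows that $p$ is within $C\varepsilon$ of a mixture of at most $C\log(1/\varepsilon)$ members of a fixed family of size $\exp\{C\varepsilon^{-d/2}\log^2(N/\varepsilon)\}$. Discretizing the mixture weights costs a further factor $\exp\{C\log^2(1/\varepsilon)\}$. ∎

**Lemma B.5.** *Let $g$ be a PMF on $V$ points with all masses at least $\beta/V$, and let $0<\eta\le1$. For $\omega\in\{0,1\}^V$, put $g_\omega(x)\propto g(x)e^{\eta\omega_x}$. Then $\mathrm{KL}(g_\omega\|g)\le3\eta^2$, and some $\lfloor e^{V/20}\rfloor$ of these PMFs have pairwise TV distances at least $\beta\eta/(16e)$.*

*Proof.* Since $|\log(g_\omega/g)|\le\eta$, the chi-squared divergence is at most $(e^\eta-1)^2\le3\eta^2$. This bounds KL.

By Hoeffding's inequality and a union bound, there are $\lfloor e^{V/20}\rfloor$ vectors such that any two agree in at least $V/4$ places and disagree in at least $V/4$ places. For such a pair, $\log(g_\omega/g_{\omega'})$ equals a constant $\lambda$ where they agree and $\lambda\pm\eta$ elsewhere. Its absolute value is thus at least $\eta/2$ in at least $V/4$ places. All masses are at least $\beta/(eV)$, which gives the separation. ∎

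*Proof of Corollary 3.1.* Put $\rho=N^{-a}$. Inequality (6), with $\gamma$ small, gives $\kappa(N,\rho)\le\lfloor2/a\rfloor+1$ for large $N$.

Conversely, suppose that $\kappa(N,\rho)\le k$. Apply Lemma B.5 with $g$ uniform on $[N]$ and $\eta=\rho$. The resulting PMFs lie in $\mathcal M_{k,N}$, and a ball of radius $\rho/100$ contains at most one of them. Theorem 3.1 gives
$$N\le CN^{a(k+1)/2}\log^3(N/\rho).$$
For each of the finitely many $k<2/a-1$, this fails when $N$ is large. ∎

*Proof of Theorem 3.2.* The upper bound follows from Theorems 3.1 and A.4. We prove the two terms of the lower bound separately.

Let $d=k+1$ and $\ell=\lfloor(K\varepsilon)^{-1/2}\rfloor$, where $K=K(d)\ge1$ is large. Apply Lemma B.5 on $[\ell]^d$ with $g(x)\propto e^{-\|x\|^2/\ell^2}$, $\beta=e^{-d}$ and $\eta=\ell^{-2}$. Each $g_\omega$ is eLC by the tangent criterion, because
$$\|x-x_0\|^2+\omega_{x_0}-\omega_x\ge0\qquad\text{for all }x,x_0\in[\ell]^d.$$

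Replacing $x_1$ by $z=\sum_i\ell^{i-1}x_i$ is a linear bijection of the lattice. The coordinate $z$ alone maps $[\ell]^d$ injectively into $[N]$, since $\ell^d\le\varepsilon^{-d/2}\le N$. The laws of $z$ therefore lie in $\mathcal M_{k,N}$ and have the same distances and divergences as the $g_\omega$. For $K$ large their separation exceeds $2\varepsilon$, and Theorem A.5 gives
$$n_k(N,\varepsilon)\ge c\,\ell^{d+4}\ge c\,\varepsilon^{-(k+5)/2}.$$

For the second term, choose $s$ so that $q=e^{-\pi s^2}=5\varepsilon$. For $1\le j<N/2$, the PMF proportional to $\exp\{-\pi(y+jz/N)^2/s^2\}$ on $[N]\times\mathbb Z$ is eLC. By (1), its first marginal is
$$p_j(z)=N^{-1}\{1+2q\cos(2\pi jz/N)+O(q^4)\},$$
uniformly in $j$, $z$ and $N$.

The difference of two distinct cosines in this family has mean square 1 over $[N]$ and absolute value at most 2. Its mean absolute value is thus at least $1/2$. For small $\varepsilon$, it follows that
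$$\mathrm{TV}(p_j,p_{j'})\ge q/2-O(q^4)>2\varepsilon,\qquad j\ne j'.$$
Each $p_j$ has divergence $O(\varepsilon^2)$ from the uniform PMF. Since $N\ge1/\varepsilon$ is large, Theorem A.5 gives $n_k(N,\varepsilon)\ge c\,\varepsilon^{-2}\log N$. ∎
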